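# On the Price of an Unknown Contact Rate in Proactive and Retention-Aware Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $H$ mobile helpers meet requesters at a common, known Poisson rate, the sum of downloading and storage costs can be minimized in polynomial time. Proactive caches, however, may have to be loaded before that rate is known. We determine how close to the rate-aware optimum one can then stay, in the worst case over known popularities and storage prices, if retention times are chosen after the rate is revealed. Without coding, no bounded cost ratio is possible until the caches are enlarged by a factor $\ln H+O(1)$. With arbitrary coding and caches enlarged by a fixed factor $A$, the ratio for large $H$ is unbounded if $A\le 2$ and equals
$$H^{\kappa/(A-2+\kappa)+o(1)},\qquad \kappa=\max_{0<r<1}\frac{(1-r)^2}{\ln(1/r)}\approx 0.4073,$$
if $A>2$. Without enlargement, the fraction of the optimal cost saving that can be guaranteed is $(1+o(1))\ln\ln H/\ln H$. The lower bounds allow randomization, and deterministic policies attain them.

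## I. Introduction

Vehicles that carry popular contents relieve the backhaul, but each copy incurs a storage cost for as long as it is retained. The study in [2] made retention time a decision variable in proactive caching. Ahani and Yuan [1] added mobility and formulated the proactive retention-aware caching optimization (PRACO) problem. They solved it exactly for a homogeneous contact rate. Their solution depends strongly on that rate: rare contacts call for many copies of a few contents, and frequent contacts for the opposite. Since caches are filled in advance, it matters how much of their guarantee survives if the rate is not available at loading time.

The works in [3], [4] treat heterogeneous contact rates and coded segments, and the study in [5] allocates coded storage among randomly accessible nodes. All of them take the access statistics as input. The closest work on an unknown number of accessible nodes is priority encoding transmission [6] and symmetric multilevel diversity coding [7]. These determine the storage needed when each message comes with a prescribed number of nodes from which it must be decodable. They do not say which numbers are needed to compete with an optimal caching cost. We use their storage inequality and resolve that question. To our knowledge, no competitive bounds were known for PRACO with an unknown rate.

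As in the competitive analysis of paging [8], we let the uninformed policy have larger caches than the benchmark. The contributions are the following worst-case results, where $H$ is the number of helpers.

- We first allow retention times to be chosen once the rate is revealed.
  - We find the exact cache size at which a bounded cost ratio becomes possible. It is $\ln H+O(1)$ times the benchmark size without coding, and $2+o(1)$ times with coding (Theorems 5 and 10).
  - For a fixed enlargement factor $A>2$, we prove a lower bound of $H^{\kappa/(A-2+\kappa)-o(1)}$ for all codes, including codes across contents. An algorithm attains the same exponent (Theorem 10).
- If retention times must also be fixed in advance, the best ratio lies in $[H,H+1]$ for fixed $A>2$ and large $H$ (Theorem 11).
- With equal caches and rate-aware retention, the best guaranteed fraction of the optimal saving is $(1+o(1))\ln\ln H/\ln H$, with or without coding (Theorem 12).

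## II. System Model and Problem Formulation

### A. System Model

The benchmark is the system of [1]. There are $H\ge2$ helpers with integer cache size $s\ge1$, and $S=sH$. There are $C$ contents of unit size and $T$ slots of duration $\delta$. The expected number of requests for content $c$ per slot is $w_c$, where $w_1\ge\dots\ge w_C>0$.

For contact rate $\lambda$, put
$$a=\lambda\delta,\qquad q=e^{-a},\qquad p=1-q.$$
We call $a>0$ the rate. In a slot, a requester meets each helper independently with probability $p$. The number of helpers met is $M\sim\mathrm{Bin}(H,p)$. A request can use only the helpers met in its own slot, and helpers do not exchange data.

### B. Cost Model

Storing one unit in slot $t$ costs $\pi_t$, where $0<\pi_1\le\dots\le\pi_T$. This price is $\alpha f(t)$ in [1]. A download from the server costs one. The optimum of PRACO is
$$\mathrm{OPT}(a)=\min_{x}\sum_{t=1}^T\sum_{c=1}^C\big(w_cq^{x_{ct}}+\pi_tx_{ct}\big),\tag{1}$$
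subject to $x_{ct}\in\{0,\dots,H\}$ and $\sum_cx_{ct}\le S$ for every $t$. Scaling $w$ and $\pi$ together changes no ratio, so we do not normalize $w$.

### C. Problem Formulation

The contents $F_1,\dots,F_C$ are independent uniform strings, long enough to be split as needed. Their length is the unit of size and of entropy, which we write as $\mathrm{Ent}$.

A *policy* knows the instance $(w,\pi)$ but not $a$. It loads helper $h$ with a string $Z_h$ of size at most $\sigma$. This string is an arbitrary function of the contents and of a public random seed. The rate is then revealed, and the policy chooses a retention schedule. What a helper retains in a slot must be computable from what it held before. A policy is *uncoded* if it stores only whole contents.

The expected cost $\mathrm{Cost}(a)$ charges $\pi_t$ per unit retained in slot $t$, plus the downloads. In lower bounds, a request is charged only the entropy of its content given the seed and all data at the helpers met. In upper bounds, it is charged one unless the content is fully decoded. Thus the results hold under either convention.

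The *ratio* of a policy is $\sup_a\mathrm{Cost}(a)/\mathrm{OPT}(a)$. Letting $a\to0$ shows that it is at least one. For given $H$ and $s$, define
$$\rho(\sigma)=\sup_{\text{instances}}\ \inf_{\text{policies}}\ \sup_{a>0}\frac{\mathrm{Cost}(a)}{\mathrm{OPT}(a)}.$$
Define $\rho_{\rm unc}(\sigma)$ likewise for uncoded policies. We write $L=\ln H$ and $z^+=\max\{z,0\}$. Asymptotic statements refer to $H\to\infty$ and are uniform in $s$ and in the instance.

## III. Problem Analysis

We first describe the benchmark and the limits of coding. We then find when the ratio is bounded, and prove the main lower bound.

The $j$th copy of content $c$, for $1\le j\le H$, is the *cell* $(c,j)$. Its *value* is $w_cpq^{j-1}$. Order the cells by decreasing value, breaking ties in favor of smaller $c$. Let $X(a)$ consist of the first $\min\{S,CH\}$ cells, and let $x_c(a)$ count its cells of content $c$.

The set $X(a)$ is a *down-set*, meaning that it is closed under decreasing either coordinate. Hence $x_c(a)$ is nonincreasing in $c$, and
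$$x_c(a)\le y_c:=\min\{H,\lfloor S/c\rfloor\}.\tag{2}$$
Part (i) below is the standard marginal allocation argument [9].

**Lemma 1.**

(i) *It is optimal in (1) to keep, in slot $t$, the cells of $X(a)$ whose value exceeds $\pi_t$.*

(ii) *For every $n$, the sum $\sum_{c\le n}x_c(a)$ is nonincreasing in $a$.*

(iii) *If $x_c(a)\ge1$ and $x_d(a)<H$, then $ax_d(a)\ge ax_c(a)-a+\ln(w_d/w_c)$.*

*Proof.* Slot $t$ costs $\sum_cw_c$ with empty caches. Each kept cell lowers this by its value minus $\pi_t$, which gives (i).

Suppose (ii) fails for $a<a'$. Since $|X(a)|=|X(a')|$, there are $c\le n<d$ with
$$j:=x_c(a')>x_c(a)\ge x_d(a)=:i>x_d(a').$$
At rate $a$, cell $(d,i)$ is selected and $(c,j)$ is not, so $w_de^{-ai}\ge w_ce^{-aj}$. As $j>i$, this inequality holds strictly at $a'$. But at $a'$, cell $(c,j)$ is selected and $(d,i)$ is not, a contradiction.

For (iii), compare the selected cell $(c,x_c(a))$ with the unselected cell $(d,x_d(a)+1)$. ∎

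From now on, $x_{ct}$ denotes the solution in (i). It is nonincreasing in $t$ and at most $x_c(a)$.

For a policy, let $u_c(k)$ be the entropy of $F_c$ given the seed and $Z_{\mathcal K}=(Z_h)_{h\in\mathcal K}$, averaged over the sets $\mathcal K$ of $k$ helpers. It is nonincreasing in $k$. Discarding data cannot lower it, so for every $k$,
$$\mathrm{Cost}(a)\ge\sum_cw_c\,\mathbb E\,u_c(M)\ge\Pr(M\le k)\sum_cw_cu_c(k).\tag{3}$$
The next lemma is the storage inequality of [6], [7], in a form that allows partial recovery.

**Lemma 2.** *For any set $\mathcal G$ of contents and any integers $1\le k_c\le H$,*
$$\sum_{c\in\mathcal G}\frac{1-u_c(k_c)}{k_c}\le\sigma .$$

*Proof.* It suffices to treat a fixed seed. Relabel $\mathcal G$ as $\{1,\dots,n\}$ with $k_1\le\dots\le k_n$. Let $\phi_c(k)$ be the average of $\mathrm{Ent}(Z_{\mathcal K}\mid F_1,\dots,F_c)/k$ over the $k$-sets $\mathcal K$. Han's inequality [10] states that $\phi_c(k)$ is nonincreasing in $k$.

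The contents are independent, so $\mathrm I(F_c;Z_{\mathcal K})\le \mathrm I(F_c;Z_{\mathcal K}\mid F_1,\dots,F_{c-1})$. Thus the term of $c$ is at most $\phi_{c-1}(k_c)-\phi_c(k_c)$. Since $\phi_c(k_{c+1})\le\phi_c(k_c)$, the sum is at most $\phi_0(k_1)\le\sigma$. ∎

**Lemma 3.** *Let $1\le k\le H$ and $0<\epsilon<1$.*

(i) *For integers $0\le x\le H-k+1$, we have $\Pr(M<k)\le q^x\binom{H}{k-1}\big/\binom{H-x}{k-1}$.*

(ii) *If $a\le1$, then $\Pr(M<k)\le q^H(1+2aH)^{k-1}$.*

(iii) $\Pr(M\le(1-\epsilon)Hp)\le q^{\epsilon^2H/2}$.

*Proof.* (i) A fixed set of $x$ helpers is missed with probability $q^x$. Given any value of $M$ below $k$, it is missed with probability at least $\binom{H-x}{k-1}/\binom H{k-1}$.

(ii) We have $\Pr(M<k)=q^H\sum_{i<k}\binom Hi(e^a-1)^i$ and $e^a-1\le2a$.

(iii) Let $\psi(z)\ge0$ be the relative entropy of a Bernoulli law of mean $(1-\epsilon)p$ with respect to one of mean $1-e^{-z}$. The Chernoff bound gives probability at most $e^{-H\psi(a)}$. Now $\psi'(z)=1-(1-\epsilon)p/(1-e^{-z})$, and concavity gives $1-e^{-va}\ge vp$ for $0\le v\le1$. Therefore
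$$\psi(a)\ge a\int_{1-\epsilon}^1\Big(1-\frac{1-\epsilon}{v}\Big)dv\ge\frac{a\epsilon^2}{2}.\qquad∎$$

Our coded policies encode each content $c\le S$ by an $(H,k_c)$ maximum distance separable (MDS) code, as in [6]. Every helper receives one symbol of size $1/k_c$, and any $k_c$ symbols recover the content. Call the threshold $k_c$ *$\Gamma$-safe* if
$$\Pr(M<k_c)\le\Gamma q^{x_c(a)}\quad\text{for all }a>0.$$

**Lemma 4.** *If $\Gamma\ge2$ and every threshold is $\Gamma$-safe, then a policy with cache size $\sum_c1/k_c$ has ratio at most $\Gamma$.*

*Proof.* In slot $t$, keep the symbols of $c$ at the first $\min\{H,2k_cx_{ct}\}$ helpers. These sets shrink over time, and the symbols occupy at most $2x_{ct}$ units.

It remains to bound the miss probability by $\Gamma q^{x_{ct}}$. This is trivial if $x_{ct}=0$, which covers all $c>S$. It follows from safety if all $H$ symbols are kept. Otherwise, split the holders into $2k_c$ groups of $x_{ct}$ helpers. Decoding fails only if more than $k_c$ groups are missed entirely. By Markov's inequality, this has probability at most $2q^{x_{ct}}$. ∎

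**Theorem 5.** *Let*
$$\sigma_{\rm unc}=\Big\lceil\frac1H\sum_{c=1}^Sy_c\Big\rceil,\qquad \sigma_{\rm cod}=\sum_{c=1}^S\frac1{H+1-y_c}.$$
*Then $\rho_{\rm unc}(\sigma)=1$ for $\sigma\ge\sigma_{\rm unc}$, and $\rho_{\rm unc}(\sigma)=\infty$ otherwise. Also, $\rho(\sigma)<\infty$ if and only if $\sigma\ge\sigma_{\rm cod}$. Moreover, $\sigma_{\rm unc}=s(L+O(1))$, and $\sigma_{\rm cod}>2s$ for $H\ge55$.*

*Proof.* *Sufficiency.* Deal $y_c$ copies of each content cyclically to the helpers. This needs cache size at most $\sigma_{\rm unc}$, and by (2) it contains an optimal solution for every rate. With coding, $k_c=H+1-y_c$ is $2^H$-safe by (2) and Lemma 3(i), so Lemma 4 applies.

*Necessity.* Let $C=S$, $T=1$ and $0<\eta<1$. Starting from $\omega_H=1/S$, define
$$q_j=\eta\omega_j,\qquad \omega_{j-1}=q_j^{\,j}/S\qquad(j=H,\dots,1).$$
Set $w_c=\omega_{y_c}$ and $\pi_1=\omega_0$. At $q=q_j$, the benchmark can give $j$ copies to every content with $y_c\ge j$. The downloads of these contents, the other downloads, and the storage each cost at most $q_j^{\,j}$. Hence $\mathrm{OPT}\le3q_j^{\,j}$.

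An uncoded load with $\sigma<\sigma_{\rm unc}$ has fewer than $\sum_cy_c$ copies. So some content $c$ has fewer than $j=y_c$ copies with probability at least $1/S$. At $q=q_j$ the cost is at least $\omega_jq_j^{\,j-1}/S$, and the ratio is at least $1/(3\eta S)$.

Now take any policy with ratio $\Gamma$. For $j=y_c$ and $q=q_j$, we have $\Pr(M\le H+1-j)\ge q_j^{\,j-1}$. Thus (3) gives $u_c(H+1-y_c)\le3\Gamma\eta$, and Lemma 2 gives $\sigma\ge(1-3\Gamma\eta)\sigma_{\rm cod}$. Letting $\eta\to0$ proves both necessity claims.

*Estimates.* The identity $\sum_cy_c=\sum_{j\le H}\lfloor S/j\rfloor$ gives the estimate of $\sigma_{\rm unc}$, and also $\sum_cy_c\ge S(L-1)$. The first $s$ terms of $\sigma_{\rm cod}$ equal one. Each other term is at least $1/H+(y_c-1)/H^2$. Hence $\sigma_{\rm cod}\ge2s+s(L-4)/H$. ∎

The next lemma is the main lower bound. One rate forces $s$ contents into every cache, and another forces nearly $S$ further contents into the caches jointly. Each requirement takes about $s$ units per helper. Between these rates lie $\Theta(L)$ others, each forcing a new group of contents.

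**Lemma 6.** *Fix $0<b<1$ and $\epsilon>0$. For large $H$ there is an instance with $T=1$ on which every policy of ratio at most $H^b/L^2$ satisfies*
$$\frac\sigma s\ge2+\frac{\kappa\,(1/b-1)}{(1+\epsilon)^2}-o(1).$$

*Proof.* Let $r$ attain the maximum defining $\kappa$. Put
$$\beta=bL,\qquad B=e^\beta,\qquad n=\Big\lfloor\frac{L-\beta-2\ln L}{\ln(1/r)}\Big\rfloor .$$
Let $g_0=1$ and $g_i=\lfloor Br^{-i}\rfloor$ for $1\le i\le n$. These numbers sum to $O(H/L^2)$. Let $g_{n+1}=H-\sum_{i\le n}g_i$. Further, let
$$V_0=1,\qquad V_i=e^{-B-(i-1)\beta}\quad(1\le i\le n+2).$$
For $0\le i\le n+1$, group $i$ consists of $sg_i$ contents, each of demand $V_i/g_i$. The price is $\pi_1=V_{n+2}/H$. We test the rates
$$a_0=\frac BH,\qquad a_i=\frac{(1+\epsilon)\beta Br^{-i}}{(1-r)^2H}\quad(1\le i\le n),\qquad a_{n+1}=\ln\frac1{V_{n+2}}.$$

*The benchmark.* At rate $a_i$, give $\lceil\ln(V_j/V_{i+1})/a_i\rceil$ copies to each content of each group $j\le i$. For $i=0$, this is $H$ copies of $s$ contents. For $i=n+1$, it is one copy of $S$ contents. For $1\le i\le n$, the number of copies divided by $s$ is at most
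$$\sum_{j\le i}g_j+\frac1{a_i}\Big(B+i\beta+\beta B\sum_{j=1}^i(i-j+1)r^{-j}\Big)\le\frac H{1+\epsilon}+o(H)\le H.$$
Here the inner sum is at most $r^{-i}/(1-r)^2$, and $B+i\beta=o(\beta B)$. Every group has at least $s$ contents, so no content receives more than $H$ copies. The solution is therefore feasible.

Each of the $n+2$ groups has downloading cost at most $sV_{i+1}$, and the storage cost obeys the same bound. Hence
$$\mathrm{OPT}(a_i)\le(n+3)sV_{i+1}.\tag{4}$$

*The policy.* Let $k_0=1$, $k_{n+1}=H$, and $k_i=\lceil(1+\epsilon)Ha_i\rceil$ for $1\le i\le n$. The latter are $O(H/L)$, hence at most $H$. At rate $a_i$,
$$V_i\Pr(M\le k_i)\ge\frac\epsilon{1+\epsilon}BV_{i+1}.\tag{5}$$
For $i=0$, this holds because $\Pr(M=1)=H(e^{a_0}-1)e^{-B}\ge BV_1$. For $i\ge1$ we have $V_i=BV_{i+1}$. Then (5) follows from Markov's inequality if $i\le n$, and is trivial if $i=n+1$.

Let $\bar u_i$ be the average of $u_c(k_i)$ over group $i$. By (3)–(5), a ratio of at most $B/L^2$ forces
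$$\bar u_i\le\frac{(1+\epsilon)(n+3)}{\epsilon L^2}=o(1).$$
Lemma 2 now gives $\sigma/s\ge(1-o(1))\sum_{i=0}^{n+1}g_i/k_i$. The first and last terms sum to $2-o(1)$. Each of the other $n$ terms equals $(1+o(1))(1-r)^2/((1+\epsilon)^2\beta)$. Substituting $n$ proves the lemma. ∎

## IV. The Overall Algorithm and Optimality

### A. An Extremal Inequality

The instance of Lemma 6 has equally spaced log-popularities and geometrically growing groups. The following inequality will show that no other popularity profile is asymptotically worse.

**Lemma 7.** *Let $\theta_1,\dots,\theta_n$ be real numbers and let $E_0>0$. Put $E_c=E_0+\sum_{d=1}^n(1+\theta_c-\theta_d)^+$ and $E_{\max}=\max_cE_c$. Then*
$$\sum_{c=1}^n\frac1{E_c}\le\frac12+\kappa\ln\frac{2E_{\max}}{E_0}.$$

*Proof.* First let the $\theta_c$ be integers, shifted so that the smallest is $1$ and the largest is $m$. Put
$$\Phi_i=E_0+\sum_d(1+i-\theta_d)^+,\qquad r_i=\Phi_{i-1}/\Phi_i\in(0,1].$$
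Then $\Phi_{-1}=\Phi_0=E_0$ and $\Phi_m=E_{\max}$. Exactly $\Phi_i-2\Phi_{i-1}+\Phi_{i-2}$ indices have $\theta_c=i$, and each of them has $E_c=\Phi_i$. Using $2r_ir_{i-1}\le r_i^2+r_{i-1}^2$ and the definition of $\kappa$,
$$\sum_c\frac1{E_c}=\sum_{i=1}^m(1-2r_i+r_ir_{i-1})\le\frac12+\sum_{i=1}^m(1-r_i)^2\le\frac12+\kappa\ln\frac{E_{\max}}{E_0}.$$

For real $\theta_c$, we round with a random shift. Let $\theta'_c=\lfloor\theta_c+U\rfloor$, with one uniform $U\in[0,1)$, and define $E'_c$ accordingly. The difference $\theta'_c-\theta'_d$ is the floor or the ceiling of $\theta_c-\theta_d$, and has mean $\theta_c-\theta_d$. Since $(1+z)^+$ is linear between consecutive integers, $\mathbb E E'_c=E_c$. Jensen's inequality gives $\sum_c1/E_c\le\mathbb E\sum_c1/E'_c$.

Finally, $E'_c\le E_c+n\le2E_{\max}$, because an index with the largest $\theta_c$ has $E_c\ge n$. The integer case completes the proof. ∎

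### B. Algorithm Description and Optimality

Fix $0<b<1$ and $0<\epsilon<1/4$, and let $H$ be large. Put $\beta=bL$, $B=e^\beta$ and $\bar k=\lceil\epsilon^{-3}\rceil$.

Only contents $c\le S$ are loaded. Those with $c\le2s/\epsilon^2$ form the *head*, and the others form the *tail*. By (2), a tail content has $x_c(a)<\epsilon^2H/2$ at every rate.

> **Algorithm 1: Loading without the contact rate**
>
> 1. For each head content $c$, set
> $$\mu_c=\sup\{aH:x_c(a)>(1-\epsilon)H\},\qquad \ell_c=\min\{\beta,\ln\max\{1,\mu_c\}\},$$
> and $k_c=\min\{\bar k,\lceil\beta/\ell_c\rceil\}$. Here $\sup\emptyset=0$ and $\beta/0=\infty$.
> 2. For each tail content $c$, set
> $$a_c=\inf\{a:ax_c(a)\ge\beta\},\qquad k_c=1+\lfloor(1-\epsilon)H(1-e^{-a_c})\rfloor .$$
> 3. Load each of these contents with an $(H,k_c)$ MDS code.
> 4. Once the rate is known, retain symbols as in Lemma 4.

Each $a_c$ is finite, since $x_c(a)\ge1$ for large $a$. The set $X(a)$ can change only at the $O(C^2H)$ rates where two cell values coincide. So the thresholds can be found with polynomially many real operations.

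**Lemma 8.** *All thresholds of Algorithm 1 are $(2/\epsilon)^{\bar k}B$-safe.*

*Proof.* Let $c$ be a head content. If $\ell_c=\beta$, then $k_c=1$ and $\Pr(M<1)=q^H\le q^{x_c(a)}$. Otherwise $\mu_c\le e^{\ell_c}<H$, and there are two cases.

- If $aH\le\mu_c$, Lemma 3(ii) gives a factor of at most $(3e^{\ell_c})^{k_c-1}\le3^{\bar k}B$.
- If $aH>\mu_c$, then $x_c(a)\le(1-\epsilon)H$. Since $\bar k\le\epsilon H/2$, Lemma 3(i) gives a factor of at most $(2/\epsilon)^{\bar k}$.

Let $c$ be a tail content. For $a<a_c$, we have $Bq^{x_c(a)}>1$. For $a\ge a_c$, the event $M<k_c$ implies $M\le(1-\epsilon)Hp$. By Lemma 3(iii), its probability is at most $q^{\epsilon^2H/2}\le q^{x_c(a)}$. ∎

**Lemma 9.** *The thresholds of Algorithm 1 satisfy*
$$\frac1s\sum_c\frac1{k_c}\le2\epsilon+\frac{2+(1+\epsilon)\kappa(1/b-1)}{1-\epsilon}+o(1).$$

*Proof.* Let $N(v)$ count the head contents with $\mu_c>e^v$, and put $\bar N=\beta^{-1}\int_0^\beta N(v)\,dv$. A head content has $1/k_c\le\epsilon^3+\ell_c/\beta$, so
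$$\sum_{\rm head}\frac1{k_c}\le2\epsilon s+\bar N.\tag{6}$$
For a tail content, put $m_c=Ha_c$. By (2), $m_c\ge\beta c/s\ge1$. Since $1/(1-e^{-a})\le1+1/a$ and the tail has at most $S$ contents,
$$(1-\epsilon)\sum_{\rm tail}\frac1{k_c}\le s+\sum_{\rm tail}\frac1{m_c}.\tag{7}$$
We split the last sum into three ranges.

*Range 1: $m_c<B$.* Let $Q(v)$ count the tail contents with $m_c<e^v$. We claim that
$$\beta Q(v)\le e^v\big(s-(1-\epsilon)N(v)\big).\tag{8}$$
The contents counted by $N=N(v)$ are $1,\dots,N$. If $N\ge1$, each of them has more than $(1-\epsilon)H$ copies at some common rate above $e^v/H$. By Lemma 1(ii), they hold at least $(1-\epsilon)NH$ copies in total at every rate $a\le e^v/H$. In particular, the right side of (8) is nonnegative.

If $Q(v)\ge1$, take the largest index $c$ that it counts. Some $a<e^v/H$ has $x_c(a)\ge\beta/a$, and then all $Q(v)$ contents have at least that many copies. Thus $Q(v)\beta/a\le S-(1-\epsilon)NH$, which proves (8). It follows that
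$$\sum_{m_c<B}\frac1{m_c}=\frac{Q(\beta)}B+\int_0^\beta Q(v)e^{-v}dv\le\frac s\beta+s-(1-\epsilon)\bar N.\tag{9}$$

*Range 2: $B\le m_c<H$.* Let $\mathcal G$ be the set of these contents, which we may assume nonempty. Put $\beta'=\beta-1$ and $\theta_c=-(\ln w_c)/\beta'$.

For $c\in\mathcal G$, there are rates $a<1$ arbitrarily close to $a_c$ with $ax_c(a)\ge\beta$. At these rates, Lemma 1(iii) gives $ax_d(a)\ge\beta'(1+\theta_c-\theta_d)^+$ for all $d\in\mathcal G$. Summing over $d$ and passing to the limit,
$$sm_c\ge\beta'\sum_{d\in\mathcal G}(1+\theta_c-\theta_d)^+ .$$
Apply Lemma 7 to $\mathcal G$ with $E_0=\epsilon sB/\beta'$. Then $E_c\le(1+\epsilon)sm_c/\beta'\le2sH/\beta'$, so
$$\sum_{c\in\mathcal G}\frac1{m_c}\le\frac{(1+\epsilon)s}{\beta'}\Big(\frac12+\kappa\ln\frac{4H}{\epsilon B}\Big)=s\big((1+\epsilon)\kappa(1/b-1)+o(1)\big).\tag{10}$$

*Range 3: $m_c\ge H$.* Since also $m_c\ge\beta c/s$, these contents contribute at most
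$$\int_0^S\min\Big\{\frac1H,\frac s{\beta z}\Big\}dz=\frac{s(1+\ln\beta)}\beta=o(s).\tag{11}$$

Insert (9)–(11) into (7), divide by $1-\epsilon$, and add (6). The terms in $\bar N$ cancel, and the lemma follows. ∎

**Theorem 10.** *If $A\le2$ and $H\ge55$, then $\rho(As)=\infty$. For every fixed $A>2$,*
$$\rho(As)=H^{\kappa/(A-2+\kappa)+o(1)}.$$
*In particular, $\sigma_{\rm cod}=(2+o(1))s$.*

*Proof.* The first statement follows from Theorem 5. For $A>2$, the number $b^*=\kappa/(A-2+\kappa)$ lies in $(0,1)$ and solves $A=2+\kappa(1/b^*-1)$.

If $0<b<b^*$, Lemma 6 with small $\epsilon$ gives $\rho(As)\ge H^b/L^2$ for large $H$. If $b^*<b<1$, Lemma 9 with small $\epsilon$ shows that Algorithm 1 fits in caches of size $As$ for large $H$. Its ratio is $O(H^b)$ by Lemmas 4 and 8. Letting $b\to b^*$ gives the exponent. The last statement then follows from Theorem 5. ∎

For example, tripling the caches gives the exponent $0.289\ldots$, and quadrupling them gives $0.169\ldots$. No fixed enlargement makes the ratio independent of $H$.

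## V. Performance Evaluation

The policies above have two advantages: rate-aware retention and larger caches. We evaluate analytically the effect of removing each.

### A. Retention Fixed in Advance

**Theorem 11.** *Suppose that the retention schedule may not depend on $a$. Then the best worst-case ratio is at least $H$ for every $\sigma$. It is at most $H+1$ for $\sigma=As$, with $A>2$ fixed and $H$ large.*

*Proof.* Take $C=T=1$, $w_1=1$ and $\pi_1=\eta^H$. We may regard the retained data as the load. At $q=\eta$, we have $\mathrm{OPT}\le(H+1)\eta^H$ and $\Pr(M\le1)\ge\eta^{H-1}$. By (3), a ratio of at most $H$ forces $u_1(1)\le H(H+1)\eta$.

The expected stored amount is at least $H(1-u_1(1))$, since the size of a string bounds the information it carries. On the other hand, $\mathrm{OPT}(a)\le q+\pi_1$, which tends to $\pi_1$ as $a\to\infty$. So the ratio is at least $H(1-H(H+1)\eta)$. Let $\eta\to0$.

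For the upper bound, Lemmas 8 and 9 provide $H$-safe thresholds that fit in the caches. In slot $t$, keep all symbols of $c$ if $w_c>\pi_t$, and none otherwise. Compare each pair $(c,t)$ with its term in (1).

- If $w_c\le\pi_t$ or $c>S$, then $x_{ct}=0$ and the costs agree.
- If $x_{ct}\ge1$, the policy pays at most $H\pi_t+Hw_cq^{x_{ct}}$.
- Otherwise the benchmark pays $w_c$, and the policy pays at most $H\pi_t+w_c\le(H+1)w_c$. ∎

### B. Equal Caches

For $\sigma=s$ the cost ratio is unbounded, so we compare the savings over empty caches. Define
$$\mathrm{Sav}(a)=T\sum_cw_c-\mathrm{Cost}(a),\qquad \mathrm{Sav}^*(a)=T\sum_cw_c-\mathrm{OPT}(a).$$
Retention may again depend on $a$. The hyperbolic load used below follows an idea from universal restart and dovetailing strategies [11], [12].

**Theorem 12.** *Let $\sigma=s$. A deterministic uncoded policy, whose load depends on the instance only through the popularity ranking, achieves*
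$$\mathrm{Sav}(a)\ge(1-o(1))\frac{\ln L}{L}\,\mathrm{Sav}^*(a)$$
*on all instances and at all rates. Conversely, there is an instance on which every policy has a rate with $\mathrm{Sav}^*(a)>0$ and $\mathrm{Sav}(a)\le(1+o(1))\frac{\ln L}L\,\mathrm{Sav}^*(a)$.*

*Proof.* *The policy.* Put $K=S/(1+L+2\ln L)$. Let $Y$ consist of the cells with $cj\le K$, together with those having $\min\{c,j\}=1$ and $cj\le K\ln L$. This down-set has at most $S$ cells, so it can be loaded cyclically. We claim that every down-set $D$ with $|D|\le S$ satisfies
$$|D\cap Y|\ge(1-o(1))\frac{\ln L}L|D|.\tag{12}$$

Let $\tau=\lceil L/\ln^2L\rceil$, so that $K\ge\tau^2$ for large $H$. Suppose first that $cj\le\tau K$ throughout $D$. For each cell of $D\setminus Y$, divide a largest coordinate by $\tau$ and round down. This maps $D\setminus Y$ into $D\cap Y$, with at most $2\tau$ preimages per cell. Hence $|D\cap Y|\ge|D|/(2\tau+1)$, which suffices.

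Otherwise, $D$ contains a cell with $cj>\tau K$. If $\max\{c,j\}\ge K\ln L$, the first row or column gives $|D\cap Y|\ge\lfloor K\ln L\rfloor$. If not, put $c'=\min\{c,\lfloor K\rfloor\}$ and $j'=\min\{j,\lfloor K\rfloor\}$. Then $c'j'\ge\tau K/(4\ln^2L)$, and
$$|D\cap Y|\ge\sum_{i=1}^{j'}\min\{c',\lfloor K/i\rfloor\}\ge\int_{K/c'}^{j'}\frac Kz\,dz-j'\ge(1-o(1))K\ln L.$$
This proves (12).

In slot $t$, retain the cells of $Y$ whose value exceeds $\pi_t$. Let $D_z$ be the down-set of cells of $X(a)$ whose value exceeds $z$. The benchmark saves $\int_{\pi_t}^\infty|D_z|\,dz$ in this slot. The policy saves at least $\int_{\pi_t}^\infty|D_z\cap Y|\,dz$, so (12) gives the guarantee.

*The converse.* Put $J=\lceil\ln L\rceil$, $\Lambda=J^2\lceil L\rceil$ and $n=\lfloor L/\ln\Lambda\rfloor-2$. Then $n=(1+o(1))L/\ln L$. For $1\le i\le n$, let $m_i=\Lambda^{i+1}$, and let group $i$ consist of $sJm_i$ contents of demand $J^{-i}$. Take $T=1$ and $\pi_1=J^{-n}/H$. The $i$th test rate has $p=m_i/H$. Write $W_i=sm_iJ^{-i}$.

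At this rate, the benchmark can give $\lfloor H/(Jm_i)\rfloor\ge\Lambda/J$ copies to each content of group $i$. Each is then found with probability $(1-o(1))/J$, and the storage costs $o(W_i)$. Hence $\mathrm{Sav}^*\ge(1-o(1))W_i$.

For a policy, let $k_i=(1+1/J)m_i$, which is an integer at most $H$. Put
$$\xi_{ij}=\frac1{sk_i}\sum_{c\in\text{group }j}\big(1-u_c(k_i)\big),$$
with $\xi_{ij}=0$ for $j>n$. The Chernoff bound gives $\Pr(M>k_i)\le e^{-m_i/(3J^2)}\le1/H$. The total demand is at most $S$, so this event contributes at most $s\le W_i/L$ to the saving. The groups before $i$ have total demand at most $2W_i/L$. Therefore, at the $i$th rate,
$$\frac{\mathrm{Sav}}{W_i}\le\frac3L+\Big(1+\frac1J\Big)\sum_{d\ge0}J^{-d}\xi_{i,i+d}.$$
For each fixed $d$, Lemma 2 gives $\sum_i\xi_{i,i+d}\le1$. Averaging over $i$, some test rate has
$$\frac{\mathrm{Sav}}{W_i}\le\frac3L+\frac{1+1/J}{(1-1/J)\,n}=(1+o(1))\frac{\ln L}L.\qquad∎$$

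## VI. Conclusions

The exact optimality of [1] cannot be extended to loading under an unknown contact rate, even approximately, without substantially larger caches. With rate-aware retention, replication needs an enlargement factor of $\ln H+O(1)$ for any bounded cost ratio. Coding lowers this factor to $2+o(1)$, and beyond it the optimal exponent of the ratio is $\kappa/(A-2+\kappa)$.

These are worst-case statements. The instances for the cost ratio use very skewed popularities and small storage prices, whereas the demands in Theorem 12 differ only by a factor $H^{o(1)}$. The sharp tradeoff for a prescribed popularity law, or for a rate known to lie in a given interval, is not determined here.
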